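\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ga}{G_{\textup{avg}}}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\nA}[1]{\left\|#1\right\|_{\mathcal{A}}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A sharp discrete-time averaging theorem and its application to
asynchronous zeroth-order Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when semi-global practical stability passes from a discrete-time averaged system to the original one, in the setting of Krila\v{s}evi\'c and Grammatico: the average depends on the fast state, and the fast dynamics depend on the slow state. Their averaging theorem fails in this generality, even for analytic data. We determine its range of validity in terms of the convergence function $\sigma(N)$ of the average and an incremental gain $\Lambda(N)$ over $N$ steps. First, a Lyapunov function of the averaged system yields one for the original system if its gain satisfies $\liminf\Lambda(N)/N=0$, with merely continuous dynamics. Second, if the gain of the dynamics is $o(\log(1/\sigma(N)))$, the two systems are stable or unstable together, and neither a Lyapunov function nor a compact fast state space is needed. Third, under exponential stability the residual radius is $O(\sigma(N_\eps))$, where $N_\eps$ is the largest $N$ with $\eps N\Lambda(N)\le1$. All three results are optimal for every pair $(\sigma,\Lambda)$. Lastly, we obtain an error bound for zeroth-order Nash equilibrium seeking with local constraints and arbitrary real sampling periods.
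\end{abstract}

\section{Introduction}

Averaging replaces a rapidly oscillating update by its mean, with the aim of reading the stability of the former from that of the latter. In multi-layer algorithms it is convenient to remove the oscillations one layer at a time. The averaged system then still contains fast states, and these may be driven by the slow ones. This paper asks when such a replacement is legitimate, and how much accuracy it costs.

\medskip\noindent\emph{Literature review:}
Discrete-time averaging was developed for exponentially stable averaged systems in \cite{bai}, for practically stable ones with time as the only fast variable in \cite{wn}, and with computable step-size bounds for periodic linear systems in \cite{yzf}. The recent work \cite{carnevale} gives explicit bounds when the fast dynamics contract to a set of fixed points. In continuous and hybrid time, \cite{art98,tmn,wtn} deduce practical stability from that of a reduced model of the slow motion.

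The closest result to ours is \cite[Thm.~1]{kg}. There, the averaged system retains the full fast dynamics, the average and its Lyapunov function may depend on the fast state, and stability is claimed to transfer for every continuous fast map. We show in Section~\ref{sec:example} that a further hypothesis is necessary.

On the quantitative side, the usual method freezes the slow state over blocks of steps \cite{svm,grammel,art07}. For Lipschitz data and $\sigma(N)=O(1/N)$, it gives an error of order $\sqrt\eps$ at best. This is also the best order available from the estimate in \cite[App.~A]{kg}, and the order of the finite-horizon estimate for coupled systems in \cite{deghat}. Better orders are known under additional structure, such as periodicity, finitely many frequencies, or a convergence function for the derivatives \cite{svm,bright,kkm}.

As for games, \cite[Thms.~2, 4]{kg} treat either constrained synchronous agents, or unconstrained asynchronous agents with rationally related periods. More general schedules are handled in \cite{wyzj} by random perturbations, under a quasidominance condition on the game.

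\medskip\noindent\emph{Contribution:}
We measure the influence of the slow state through the fast dynamics by a gain $\Lambda$ (Definition~\ref{def:gain}) and prove the following.
\begin{itemize}
\item Stability transfers whenever the Lyapunov function has sublinear gain (Theorem~\ref{thm:lyap}). The argument of \cite{kg} applies when the fast map ignores the slow state or the Lyapunov function ignores the fast state. In both cases the gain is bounded. We also remove the Lipschitz assumption on the average.
\item Below a logarithmic threshold on the gain of the dynamics, stability of the original and of the averaged system are equivalent (Theorem~\ref{thm:equiv}). Unlike \cite[Thm.~1]{kg}, this requires no Lyapunov function, and no compactness or continuity in the fast state.
\item We find the order of the residual radius (Theorem~\ref{thm:radius}). For $\sigma(N)=1/N$ and $\Lambda(N)=N^p$ it is $\eps^{1/(1+p)}$, where the usual freezing estimate gives $\eps^{1/(2+p)}$.
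\item For every pair $(\sigma,\Lambda)$, neither growth condition can be weakened and the radius is attained (Theorem~\ref{thm:sharp}).
\item We treat constraints and asynchrony together in strongly monotone games, with no arithmetic condition on the sampling periods (Theorem~\ref{thm:nash}).
\end{itemize}

\noindent\emph{Notation:}
The set $\A\subset\R^m$ is nonempty and compact, $\nA{u}$ is the Euclidean distance from $u$ to $\A$, and $K_R\coloneqq\{u:\nA{u}\le R\}$. We write $\proj_X$ for the projection onto a closed convex set $X$, and $\sat$ for the projection onto the closed unit ball. The matrix $\mathcal R_\phi$ is the planar rotation by $\phi$, and $\mathcal J\coloneqq\mathcal R_{\pi/2}$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual ones. A sum over $k<N$ starts at $k=0$.

\section{Discrete-time averaging}

The original system and its averaged counterpart are
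\begin{align}
u^+&=u+\eps G(u,\mu), & \mu^+&=M(u,\mu),\label{eq:orig}\\
z^+&=z+\eps \Ga(z,\tilde\mu), & \tilde\mu^+&=M(z,\tilde\mu).\label{eq:avg}
\end{align}
The slow states evolve in $\R^m$ and the fast states in a set $\Omega$. The maps do not depend on $\eps$. As in \cite{kg}, they may depend on a second parameter $\gamma>0$, which is fixed before $\eps$ and omitted from the notation.

\begin{defn}\label{def:sgpas}
System \eqref{eq:orig} is \emph{semi-globally practically asymptotically stable} (SGPAS) with respect to $\A\times\Omega$, with bound $\beta\in\mathcal{KL}$, if for all $\Delta>\nu>0$, every sufficiently small $\gamma$, and then every sufficiently small $\eps$, all solutions with $\nA{u_0}\le\Delta$ satisfy
\[
\nA{u_k}\le\beta(\nA{u_0},\eps k)+\nu\qquad\text{for all }k\ge0.
\]
The same definition applies to \eqref{eq:avg}.
\end{defn}

Put $D\coloneqq G-\Ga$ and $M_u\coloneqq M(u,\cdot)$, so that $(M_u^k\mu)_{k\ge0}$ is a solution of the boundary layer system. A \emph{convergence function} is a positive nonincreasing sequence $\sigma(N)\to0$ such that $N\sigma(N)$ is nondecreasing. The last property costs nothing, since $\sigma(N)$ can be replaced by $\max_{n\le N}n\sigma(n)/N$. Our notion of average is that of \cite[Assum.~1]{kg}.

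\begin{assum}\label{as:avg}
For every $\gamma$ and $R$ there is a convergence function $\sigma$ such that
\begin{equation}\label{eq:sigma}
\Bigl\|\sum_{k<N}D(u,M_u^k\mu)\Bigr\|\le N\sigma(N)\qquad\text{for all }u\in K_R,\ \mu\in\Omega,\ N\ge1.
\end{equation}
\end{assum}

Some of our results use the following part of \cite[Assum.~2]{kg}.

\begin{assum}\label{as:cont}
The set $\Omega$ is a compact metric space, and $G$, $\Ga$, $M$ are continuous.
\end{assum}

Assumption~\ref{as:avg} concerns constant slow states only. It does not say how the fast dynamics respond to the small ripple that $D$ leaves in $u$. We quantify this response as follows.

\begin{defn}\label{def:gain}
Let $\Lambda:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. A function $H(u,\mu)$ has \emph{gain $\Lambda$ on $K$} if
\begin{equation}\label{eq:gain}
\n{H(u_k,\mu_k)-H(u'_k,\mu'_k)}\le\Lambda(k+1)\max_{j\le k}\n{u_j-u'_j}\qquad\text{for all }k\ge0,
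\end{equation}
whenever $(u_k)$, $(u_k')$ are sequences in $K$, $\mu_0=\mu_0'$, $\mu_{k+1}=M(u_k,\mu_k)$ and $\mu'_{k+1}=M(u'_k,\mu'_k)$.
\end{defn}

For $k=0$, this says that $H(\cdot,\mu)$ is $\Lambda(1)$-Lipschitz. A function that is uniformly Lipschitz in $u$ has bounded gain if it reads only fast states that are not driven by $u$, such as oscillators and timers. If $H$ and $M$ are Lipschitz and $q$ is the Lipschitz constant of $M$ in $\mu$, then $H$ has a gain of order $\sum_{j<N}q^j$. This is bounded for $q<1$, linear for $q=1$, and exponential for $q>1$.

\subsection{Transfer of stability}

We begin with averaged systems that come with a Lyapunov function.

\begin{assum}\label{as:lyap}
There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\alpha_3\in\mathcal K$ with the following property. For all $R>r>0$ and all small $\gamma$ there exists $\Lambda$ such that, for each small $\eps$, some function $V$ with gain $\Lambda$ on $K_{R+1}$ satisfies
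\begin{subequations}\label{eq:V}
\begin{gather}
\alpha_1(\nA z)\le V(z,\mu)\le\alpha_2(\nA z),\label{eq:Va}\\
V\bigl(z+\eps\Ga(z,\mu),M(z,\mu)\bigr)-V(z,\mu)\le-\eps\alpha_3(\nA z)\label{eq:Vb}
\end{gather}
\end{subequations}
whenever $r\le\nA z\le R$ and $\mu\in\Omega$.
\end{assum}

\begin{theorem}\label{thm:lyap}
Let Assumptions \ref{as:avg}, \ref{as:cont} and \ref{as:lyap} hold, with gains that satisfy
\begin{equation}\label{eq:sublinear}
\liminf_{N\to\infty}\frac{\Lambda(N)}{N}=0.
\end{equation}
Then \eqref{eq:orig} is SGPAS. Moreover, for all $R>r>0$, all small $\gamma$ and then all small $\eps$, there is a function $W$ such that, along \eqref{eq:orig} and for $r\le\nA u\le R$,
\begin{equation}\label{eq:W}
\begin{gathered}
\alpha_1(\tfrac12\nA u)\le W(u,\mu)\le\alpha_2(2\nA u),\\
W(u^+,\mu^+)-W(u,\mu)\le-\tfrac\eps2\alpha_3(\tfrac12\nA u).
\end{gathered}
\end{equation}
\end{theorem}
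\begin{proof} See Appendix~\ref{app:lyap}. \end{proof}

\begin{remark}
In \cite{kg}, the Lyapunov function may also depend on a small auxiliary state $v$, with an $\eps$-dependent update driven by $(u,\mu)$. Theorem~\ref{thm:lyap} allows this if \eqref{eq:gain} and \eqref{eq:V} are read for the fast state $(\mu,v)$. The proof is the same, because $v$ does not enter $G$, $\Ga$ or $M$.
\end{remark}

If only a trajectory estimate is available, the relevant gain is that of the dynamics. The implication then goes both ways.

\begin{theorem}\label{thm:equiv}
Let Assumption~\ref{as:avg} hold. Suppose that, for every $\gamma$ and $R$, one of the following holds:
\begin{itemize}
\item[\textup{(a)}] $\Ga$ is bounded on $K_R\times\Omega$, and $G$, $\Ga$ have a gain $\Lambda$ on $K_R$ with
\begin{equation}\label{eq:sublog}
\lim_{N\to\infty}\frac{\Lambda(N)}{\log(1/\sigma(N))}=0;
\end{equation}
\item[\textup{(b)}] Assumption~\ref{as:cont} holds and $\Ga$ has a bounded gain on $K_R$.
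\end{itemize}
Then \eqref{eq:orig} is SGPAS with bound $\beta$ if and only if \eqref{eq:avg} is SGPAS with bound $\beta$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:equiv}. \end{proof}

\subsection{The residual radius}

Next, let $\A=\{u^*\}$ and consider the exponential estimate
\begin{equation}\label{eq:exp}
\n{z_k-u^*}\le c\,e^{-\lambda\eps k}\n{z_0-u^*}\qquad\text{for all }k\ge0,
\end{equation}
where $c\ge1$ and $\lambda>0$. The accuracy of averaging is set by the horizon
\[
N_\eps\coloneqq\max\{N\ge1:\eps N\Lambda(N)\le1\},\qquad\max\varnothing\coloneqq0.
\]

\begin{theorem}\label{thm:radius}
Fix $\eps\in(0,1]$ and $R>0$. Let \eqref{eq:sigma} hold, where $\sigma$ has the properties of a convergence function except that it need not tend to zero. Let $G$ and $\Ga$ have gain $\Lambda$ on $K_R$. For all $\mu$, let $\Ga(\cdot,\mu)$ be $L$-Lipschitz on $K_R$ and vanish at $u^*$. Suppose that one of the following holds:
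\begin{itemize}
\item[\textup{(a)}] $\Ga$ has constant gain $L$ on $K_R$, and the solutions of \eqref{eq:avg} with $z_0\in K_{R/c}$ satisfy \eqref{eq:exp};
\item[\textup{(b)}] the solutions of $z_{k+1}=z_k+\eps\Ga(z_k,\mu_k)$ with $z_0\in K_{R/c}$ satisfy \eqref{eq:exp}, whenever $\mu_{k+1}=M(u_k,\mu_k)$ for some sequence $(u_k)$ in $K_R$.
\end{itemize}
Then there is a constant $C$, depending only on $(c,\lambda,L)$, such that, if $N_\eps\ge C$, every solution of \eqref{eq:orig} with $C(\n{u_0-u^*}+\sigma(N_\eps))\le R$ satisfies
\begin{equation}\label{eq:radius}
\n{u_k-u^*}\le Ce^{-\lambda\eps k/2}\n{u_0-u^*}+C\sigma(N_\eps)\qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:radius}. \end{proof}

There is no growth restriction on $\Lambda$ here. If $\Ga$ does not depend on $\mu$, or $M$ does not depend on $u$, condition (b) is simply exponential stability of \eqref{eq:avg}.

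For $\sigma(N)=N^{-a}$ with $0<a\le1$ and $\Lambda(N)=N^p$ with $p\ge0$, the radius in \eqref{eq:radius} is of order $\eps^{a/(1+p)}$. The usual freezing estimate, $\min_N\{\sigma(N)+\eps N\Lambda(N)\}$, is of order $\eps^{a/(1+p+a)}$. In particular, bounded sums in \eqref{eq:sigma} and bounded gain give a radius $O(\eps)$ without periodicity or differentiability. For exponential gain, the radius is of order $|\log\eps|^{-a}$.

\subsection{Optimality}

Let $\sigma$ be a convergence function and let $\Lambda$ be as in Definition~\ref{def:gain}. We say that a system is \emph{of type $(\sigma,\Lambda)$} if $\A=\{0\}$, nothing depends on $\gamma$, Assumption~\ref{as:cont} holds with $\Omega$ a subset of a Euclidean space, and for each $R$ there is $C_R$ such that, on $K_R$, \eqref{eq:sigma} holds with $C_R\sigma$ and $G$, $\Ga$ have gain $C_R\Lambda$. Such constants do not affect \eqref{eq:sublinear} or \eqref{eq:sublog}, and they change $\sigma(N_\eps)$ by a bounded factor as $\eps\to0$.

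\begin{theorem}\label{thm:sharp}
For every pair $(\sigma,\Lambda)$, the following statements hold.
\begin{itemize}
\item[\textup{(i)}] If \eqref{eq:sublinear} fails, some system of type $(\sigma,\Lambda)$ satisfies Assumption~\ref{as:lyap} with gains $C_R\Lambda$, while \eqref{eq:orig} has an unbounded solution with $\n{u_0}\le1$ for every small $\eps$.
\item[\textup{(ii)}] If \eqref{eq:sublog} fails, there is a system of type $(\sigma,\Lambda)$ for which all solutions of \eqref{eq:avg} satisfy \eqref{eq:exp}, uniformly in $\eps\in(0,\frac12]$, while \eqref{eq:orig} has an unbounded solution with $\n{u_0}=2$ for arbitrarily small $\eps$.
\item[\textup{(iii)}] There is a scalar system of type $(\sigma,\Lambda)$ with $\Ga(u,\mu)=-u$ such that, for every small $\eps$, \eqref{eq:orig} has a periodic solution with
$\frac12\sigma(N_\eps)\le\max_k|u_k|\le3\sigma(N_\eps)$.
\end{itemize}
\end{theorem}
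\begin{proof} See Section~\ref{sec:example} for (i), and Appendix~\ref{app:sharp} for (ii) and (iii). \end{proof}

Thus, stability transfers for all systems of type $(\sigma,\Lambda)$ if and only if \eqref{eq:sublog} holds. It transfers for all those with a Lyapunov function of gain $O(\Lambda)$ if and only if \eqref{eq:sublinear} holds. These are statements about classes: an individual system may be stable beyond the thresholds.

\section{Application of the averaging theorem}

Consider a finite set $\mathcal I$ of agents. Agent $i$ chooses $x_i\in X_i\subset\R^{m_i}$ to minimize $J_i(x)$, where $x=(x_i)_{i\in\mathcal I}$, and can measure only the value of its own cost. Let $X\coloneqq\prod_iX_i$ and let $F(x)\coloneqq(\nabla_{x_i}J_i(x))_{i\in\mathcal I}$ be the pseudogradient.

\begin{assum}\label{as:game}
The sets $X_i$ are nonempty, closed and convex. The costs are defined on the whole space and have locally Lipschitz gradients. The map $F$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz.
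\end{assum}

Fix $\eta\in(0,2\mu_F/L_F^2)$. The map $x\mapsto\proj_X(x-\eta F(x))$ is then a contraction, and its fixed point $x^*$ is the unique Nash equilibrium.

Agent $i$ samples at the times $\tau_i+\kappa T_i$, $\kappa=0,1,\dots$, where $T_i>0$ and $\tau_i\in[0,T_i)$ are arbitrary real numbers. Let $t_0<t_1<\cdots$ list the times at which at least one agent samples. Each scalar coordinate $j$ of $x$ belongs to an agent $i(j)$ and carries the piecewise constant dither
\[
s^j(t)\coloneqq\sin\bigl(\omega_j\lceil(t-\tau_{i(j)})/T_{i(j)}\rceil\bigr).
\]
We write $s$ for the vector of all dithers and $s_i$ for the block of agent $i$. At time $t_k$, the agents that sample apply
\begin{equation}\label{eq:alg}
\begin{aligned}
x_i^+&=x_i+\eps b\bigl(\proj_{X_i}(x_i-\eta\xi_i)-x_i\bigr),\\
\xi_i^+&=\xi_i+\eps\Bigl(\tfrac2aJ_i\bigl(x+as(t_k)\bigr)s_i(t_k)-\xi_i\Bigr),
\end{aligned}
\end{equation}
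where $a,b>0$, while the others keep their states. This combines the two zeroth-order algorithms of \cite[Sec.~3]{kg}. Simultaneous sampling is allowed. The next condition holds for almost every choice of frequencies, whatever the periods.

\begin{assum}\label{as:freq}
We have $\omega_j\notin\pi\Z$ for all $j$, and
$(\omega_j+2\pi p)/T_{i(j)}\ne\pm(\omega_l+2\pi q)/T_{i(l)}$ for all $j\ne l$ and $p,q\in\Z$.
\end{assum}

\begin{lemma}\label{lem:dither}
Let Assumption~\ref{as:freq} hold. There are a constant $C_0$ and a convergence function $\sigma_0$ such that, for all $j,l$ and every set $\mathcal T$ of $N$ consecutive sampling times of agent $i(j)$,
\[
\Bigl|\sum_{t\in\mathcal T}s^j(t)\Bigr|\le C_0,\qquad
\Bigl|\sum_{t\in\mathcal T}\bigl(2s^j(t)s^l(t)-\delta_{jl}\bigr)\Bigr|\le N\sigma_0(N),
\]
where $\delta_{jl}$ is the Kronecker symbol. If all ratios of periods are rational, one can take $\sigma_0(N)=O(1/N)$.
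\end{lemma}
\begin{proof} See Appendix~\ref{app:dither}. \end{proof}

\begin{theorem}\label{thm:nash}
Let Assumptions \ref{as:game} and \ref{as:freq} hold, and put $u=(x,\xi)$ and $u^*=(x^*,F(x^*))$. For every sufficiently small $b$ there is $\lambda>0$, and for every $\Delta>0$ there is $C\ge1$, with the following property. If
\[
\delta\coloneqq a+\frac{\eps}{a^2}+\sigma_0(\lceil a/\eps\rceil)\le\frac1C,
\]
then all solutions of \eqref{eq:alg} with $\n{u_0-u^*}\le\Delta$ satisfy
\[
\n{u_k-u^*}\le Ce^{-\lambda\eps k/2}\n{u_0-u^*}+C\delta\qquad\text{for all }k\ge0.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:nash}. \end{proof}

With $a=\eps^{1/3}$, the radius tends to zero as $\eps\to0$, and it is $O(\eps^{1/3})$ for rationally related periods. The ratio $b$ between the two step sizes stays fixed, whereas it tends to zero in \cite[Thms.~2, 4]{kg}.

\section{Illustrative example}\label{sec:example}

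We now construct an analytic system with linear gain for which averaging fails. It combines the instability of a rotating Hurwitz matrix, as in \cite{my}, with a slow quantity hidden in the fast state, a phenomenon studied in \cite{akst}.

Let $u=(x,y)\in\R^2\times\R$ and $\mu=(s,\theta)$, where $s\in\{-1,1\}$ and $\theta$ is an angle on the unit circle. Put
\[
f(y)\coloneqq\tfrac1{16}\arctan y,\qquad\psi\coloneqq\theta+sf(y),\qquad
B\coloneqq\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad Q\coloneqq\begin{bmatrix}1&0\\0&4\end{bmatrix},
\]
and define
\[
M=\bigl(-s,\ \theta+2sf(y)\bigr),\qquad\Ga=\bigl(\mathcal R_\psi B\mathcal R_{-\psi}x,\ -y\bigr),\qquad G=\Ga+(0,16s).
\]
Since $s$ alternates, \eqref{eq:sigma} holds with $16/N$. In both systems, the vector $\chi\coloneqq\mathcal R_{-\psi}x$ obeys
\begin{equation}\label{eq:chi}
\chi^+=\mathcal R_\phi(I+\eps B)\chi,\qquad\phi\coloneqq\psi-\psi^+=s\bigl(f(y^+)-f(y)\bigr).
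\end{equation}

\emph{The averaged system is stable.} Here $y^+=(1-\eps)y$. For $\eps\le\frac12$, the mean value theorem gives
\[
|\phi|\le\frac{\eps|y|}{16(1+y^2/4)}\le\frac\eps{16}.
\]
The symmetric part of $QBQ^{-1}$ has eigenvalues $-\frac12$ and $-\frac32$, and $\n{Q\mathcal JQ^{-1}}=4$. Hence
$\n{Q\chi^+}^2\le(1-\eps+8|\phi|+O(\eps^2))\n{Q\chi}^2$, uniformly in the state. For small $\eps$, the function $V\coloneqq\n{Q\chi}^2+y^2$ therefore satisfies
\[
\n u^2\le V\le16\n u^2,\qquad V^+-V\le-\tfrac\eps4V
\]
everywhere.

\emph{The original system is unstable.} Here $y^+=(1-\eps)y+16\eps s$, which has the solution $y_k=-s_k\bar y$ with $\bar y\coloneqq16\eps/(2-\eps)$. Along it, $\phi=2f(\bar y)=\eps+O(\eps^2)$ is constant. Thus \eqref{eq:chi} is linear and time invariant, with matrix $I+\eps(B+\mathcal J)+O(\eps^2)$. The eigenvalues of $B+\mathcal J$ are $-1\pm\sqrt3$. For every small $\eps$, there are therefore unbounded solutions with $\n{u_0}=O(\eps)$.

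Changing the input sequence by at most $h$ changes $\theta_k$ by at most $kh/8$. Hence $G$, $\Ga$ and $V$ have gain $C_RN$ on $K_R$. If \eqref{eq:sublinear} fails, then $N=O(\Lambda(N))$, and every convergence function satisfies $\sigma(N)\ge\sigma(1)/N$. This proves Theorem~\ref{thm:sharp}(i).

\begin{remark}
The example satisfies Assumptions 1--4 of \cite{kg} with $v\equiv0$, so \cite[Thm.~1]{kg} does not hold as stated. After the change of variables $\tilde u=u+\eta$ in \cite[App.~A]{kg}, the fast update is $M(\tilde u-\eta,\mu)$, but the Lyapunov inequality is available only for $M(\tilde u,\mu)$. The difference is immaterial when $M$ ignores $u$ or $V$ ignores $\mu$. In the example, it has the same order as the Lyapunov decrease.
\end{remark}

\section{Conclusion}

When the average depends on a fast state that is driven by the slow one, the validity of discrete-time averaging is decided by the growth of an incremental gain. The threshold is linear in the presence of a Lyapunov function, and is $\log(1/\sigma)$ without one. The same gain determines the worst-case residual radius. These estimates cover zeroth-order equilibrium seeking with constraints and incommensurate clocks.

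\appendix

\section{Proof of Theorem~\ref{thm:lyap}}\label{app:lyap}

\emph{Sketch of the proof:} We split $D$ into a small local average, in the sense of \cite{svm}, and a remainder with bounded sums. The first part is absorbed step by step, so it is multiplied only by $\Lambda(1)$. The second displaces the slow state by $O(\eps)$. Over $N$ steps it costs $O(\eps\Lambda(N+1))$, while $V$ decreases by an amount of order $\eps N$. Passing from a decrease over $N$ steps to a Lyapunov function is a known device \cite{ap,gglw}.

\medskip\noindent\textbf{Choice of the horizons.}
Let $R>r>0$. We may assume $r\le1$. Fix a small $\gamma$, and take $\Lambda$ and $V$ from Assumption~\ref{as:lyap} for the radii $r/2$ and $R+1$. Let $\sigma$ be the convergence function on $K_{R+2}$ and put $c_0\coloneqq\alpha_3(r/2)$. Choose $n$ with $\Lambda(1)\sigma(n)\le c_0/4$, and define
\[
S_k(u,\mu)\coloneqq\sum_{i<k}D(u,M_u^i\mu),\qquad G'\coloneqq\Ga+\tfrac1nS_n.
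\]
The map $G'$ is continuous, and $\n{G'-\Ga}\le\sigma(n)$ on $K_{R+2}\times\Omega$. On this set, for all $k$,
\begin{equation}\label{eq:cob}
\sum_{i<k}(G-G')(u,M_u^i\mu)=S_k-\frac1n\sum_{j<n}(S_{k+j}-S_j)
=\frac1n\sum_{j<n}\bigl[S_j(u,\mu)-S_j(u,M_u^k\mu)\bigr],
\end{equation}
which has norm at most $2n\sigma(n)$. Put $c_1\coloneqq2n\sigma(n)+1$. By \eqref{eq:sublinear}, there is $N$ with
\begin{equation}\label{eq:N}
c_1\Lambda(N+1)\le c_0N/4.
\end{equation}
Neither $n$ nor $N$ depends on $\eps$.

\medskip\noindent\textbf{Decrease over $N$ steps.}
Let $r\le\nA u\le R$ and $\mu\in\Omega$. Let $(u_k,\mu_k)$ solve \eqref{eq:orig}, and let $(u_k',\mu_k')$ solve \eqref{eq:orig} with $G'$ in place of $G$, both from $(u,\mu)$. The following estimates are uniform in $(u,\mu)$ and $k\le N$.

The maps are bounded on $K_{R+2}\times\Omega$, so $u_k$ and $u'_k$ are within $O(\eps)$ of $u$, and within $r/2$ for small $\eps$. By uniform continuity of $M$ and induction on $k$, both $\mu_k$ and $\mu'_k$ tend to $M_u^k\mu$ as $\eps\to0$. Therefore
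\[
\eps^{-1}(u_k-u_k')=\sum_{i<k}\bigl[G(u_i,\mu_i)-G'(u_i',\mu_i')\bigr]
\]
tends to \eqref{eq:cob}, and $\n{u_k-u_k'}\le c_1\eps$ for small $\eps$. From \eqref{eq:gain} and \eqref{eq:N},
\[
V(u_N,\mu_N)\le V(u'_N,\mu'_N)+\eps Nc_0/4.
\]
Next, $r/2\le\frac12\nA u\le\nA{u_k'}\le R+1$. Since $V$ is $\Lambda(1)$-Lipschitz in its first argument, \eqref{eq:Vb} gives
\begin{align*}
V(u'_{k+1},\mu'_{k+1})&\le V\bigl(u_k'+\eps\Ga(u_k',\mu_k'),M(u_k',\mu_k')\bigr)+\eps\Lambda(1)\sigma(n)\\
&\le V(u_k',\mu_k')-\eps\alpha_3(\tfrac12\nA u)+\eps c_0/4.
\end{align*}
We sum over $k<N$ and use $c_0\le\alpha_3(\frac12\nA u)$ to obtain
\[
V(u_N,\mu_N)-V(u,\mu)\le-\tfrac12\eps N\alpha_3(\tfrac12\nA u).
\]
Set $W(u,\mu)\coloneqq\frac1N\sum_{k<N}V(u_k,\mu_k)$. Its increment along \eqref{eq:orig} is the left-hand side above divided by $N$. Together with \eqref{eq:Va} and $\frac12\nA u\le\nA{u_k}\le2\nA u$, this proves \eqref{eq:W}.

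\medskip\noindent\textbf{Semi-global practical stability.}
Put $a_1(s)\coloneqq\alpha_1(s/2)$ and $a_2(s)\coloneqq\alpha_2(2s)$. Choose a locally Lipschitz $a_3\in\mathcal K$ with $a_3(w)\le\frac12\alpha_3(\frac12a_2^{-1}(w))$. Let $\beta_0$ be the flow of $\dot w=-a_3(w)$, and set $\beta(s,t)\coloneqq a_1^{-1}(\beta_0(a_2(s),t))$. Then $\beta\in\mathcal{KL}$ and $\beta(s,0)\ge s$.

Given $\Delta>\nu>0$, take $R\coloneqq\beta(\Delta,0)+1$ and $r\le1$ with $\beta(2r,0)\le\nu$. In the annulus $r\le\nA u\le R$ we have $W^+\le W-\eps a_3(W)\le\beta_0(W,\eps)$. If $u_j,\dots,u_k$ lie in the annulus, it follows that
\[
\nA{u_k}\le\beta\bigl(\nA{u_j},\eps(k-j)\bigr).
\]
For small $\eps$, steps from $K_R$ have length at most $r$. Until the solution leaves $K_R$, each visit to the annulus therefore starts either at time $0$, in $K_\Delta$, or later, in $K_{2r}$. In both cases the visit stays in $K_{R-1}$, so the solution never leaves $K_R$. During a visit of the first kind, $\nA{u_k}\le\beta(\nA{u_0},\eps k)$. At all other times, $\nA{u_k}\le\nu$. \qed

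\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

We use a version of the freezing argument \cite{svm,grammel} in which the motion within a block is bounded through the size of $\Ga$ rather than that of $G$. This is what later gives the optimal radius.

\begin{lemma}\label{lem:close}
Let \eqref{eq:sigma} hold on $K$, with $N\sigma(N)$ nondecreasing, and let $G$, $\Ga$ have gain $\Lambda$ on $K$. Let $1\le N\le n$, $n'\le n$ and $\eps N\Lambda(N)\le\frac12$. Let $(u_k,\mu_k)$ solve \eqref{eq:orig}, and let $z_0=u_0$ and $z_{k+1}=z_k+\eps\Ga(z_k,\tilde\mu_k)$ for some sequence $(\tilde\mu_k)$. Put $e_k\coloneqq\max_{j\le k}\n{u_j-z_j}$. Suppose that, for all $k<n'$,
\[
u_k\in K,\qquad\sup_\mu\n{\Ga(u_k,\mu)}\le g,\qquad\n{\Ga(u_k,\mu_k)-\Ga(z_k,\tilde\mu_k)}\le\Gamma e_k.
\]
Then
\begin{equation}\label{eq:close}
e_{n'}\le2\eps n\exp(\eps n\Gamma)\bigl[3\sigma(N)+4\eps N\Lambda(N)g\bigr].
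\end{equation}
\end{lemma}

\begin{proof}
Consider a block of indices $p,\dots,p+l-1<n'$ with $l\le N$, and let $h\coloneqq\max_{j<l}\n{u_{p+j}-u_p}$. We compare with the constant input $u_p$, started from $\mu_p$. For $j<l$, \eqref{eq:gain} and \eqref{eq:sigma} give
\[
\n{u_{p+j}-u_p}\le\eps\Bigl\|\sum_{i<j}G(u_p,M^i_{u_p}\mu_p)\Bigr\|+\eps N\Lambda(N)h\le\eps N(\sigma(N)+g)+\tfrac12h.
\]
Hence $h\le2\eps N(\sigma(N)+g)$. Since $D$ has gain $2\Lambda$,
\begin{equation}\label{eq:block}
\Bigl\|\sum_{j<l}D(u_{p+j},\mu_{p+j})\Bigr\|\le N\sigma(N)+2N\Lambda(N)h\le NE,
\end{equation}
where $E$ is the bracket in \eqref{eq:close}. For $k\le n'$, the indices below $k$ split into at most $2n/N$ blocks. The identity
\[
u_k-z_k=\eps\sum_{j<k}D(u_j,\mu_j)+\eps\sum_{j<k}\bigl[\Ga(u_j,\mu_j)-\Ga(z_j,\tilde\mu_j)\bigr]
\]
thus yields $e_k\le2\eps nE+\eps\Gamma\sum_{j<k}e_j$. The discrete Gronwall inequality gives \eqref{eq:close}.
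\end{proof}

\noindent\textbf{Closeness of solutions.}
Fix $\gamma$, $R>1$ and $T\ge1$, and let $n\coloneqq\lceil T/\eps\rceil$ with $\eps\le1$. Consider solutions of \eqref{eq:orig} and \eqref{eq:avg} with the same initial state, whose slow components lie in $K_R$ for $k<n'\le n$. We claim that $e_{n'}\to0$ as $\eps\to0$, uniformly over these solutions and over $n'$.

In case (a), take $\Gamma\coloneqq\Lambda(n)$ and $N\coloneqq\lceil n\sqrt{\sigma(n)}\rceil$. We have $n\sqrt{\sigma(n)}\ge\sqrt{n\sigma(1)}\to\infty$. For small $\eps$, it follows that $N\le n$ and
\[
\sigma(N)\le\frac{n\sigma(n)}N\le\sqrt{\sigma(n)},\qquad
\eps N\Lambda(N)\le2(T+1)\Lambda(n)\sqrt{\sigma(n)}\le\tfrac12,
\]
where the last inequality uses \eqref{eq:sublog}. Lemma~\ref{lem:close} bounds $e_{n'}$ by a constant times $\sqrt{\sigma(n)}\exp((T+2)\Lambda(n))$, which tends to zero by \eqref{eq:sublog}.

In case (b), let $\Gamma$ bound the gain of $\Ga$ and fix $N$. By uniform continuity, as in Appendix~\ref{app:lyap}, the sum in \eqref{eq:block} has norm at most $2N\sigma(N)$ for small $\eps$. The rest of the proof of Lemma~\ref{lem:close} gives $e_{n'}\le4(T+1)\exp((T+1)\Gamma)\sigma(N)$. Since $N$ is arbitrary, the claim follows.

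Induction on $n'$ now gives the following. For every $h\in(0,1]$ and small $\eps$, if either solution stays in $K_{R-1}$ for $k\le n$, the other stays within distance $h$ of it for $k\le n$.

\medskip\noindent\textbf{Extension to all times.}
We use the standard restart argument; see, e.g., \cite{tmn}. Suppose that one of the two systems is SGPAS with bound $\beta$, and let $\Delta>\nu>0$. Choose $0<h\le\min\{1,\Delta/3\}$ with $\beta(3h,0)+2h\le\nu$, and $T\ge1$ with $\beta(\Delta,T)\le h$. Put $R\coloneqq\beta(\Delta,0)+2$.

For small $\gamma$ and then small $\eps$, the stable system satisfies its estimate with offset $h$ for initial states in $K_\Delta\times\Omega$. By closeness, the slow state $y_k$ of the other system satisfies
\[
\nA{y_k}\le\beta(\nA{y_0},\eps k)+2h\quad(k\le n),\qquad\nA{y_n}\le3h\le\Delta.
\]
Restarting at $n,2n,\dots$ gives $\nA{y_k}\le\beta(3h,0)+2h\le\nu$ for all $k\ge n$. \qed

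\section{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

Assume $u^*=0$. Choose $T\ge1$ such that $ce^{-\lambda T}\le q/2$, where $q\coloneqq e^{-\lambda(T+1)/2}$. Put $B\coloneqq2(T+1)e^{L(T+1)}$, and choose $\theta\in(0,\frac12]$ with $16BLc\theta\le q$. These numbers depend only on $(c,\lambda,L)$.

Let $N_\eps\ge2/\theta$, and set $n\coloneqq\lceil T/\eps\rceil$, $N\coloneqq\lfloor\theta N_\eps\rfloor$ and $s\coloneqq\sigma(N_\eps)$. Then
\[
1\le N\le n,\qquad\eps N\Lambda(N)\le\theta,\qquad\sigma(N)\le N_\eps s/N\le2s/\theta.
\]
Put $C_1\coloneqq12B/\theta$ and suppose that
\begin{equation}\label{eq:inside}
(c+1)\n{u_0}+C_1s\le R.
\end{equation}
In case (a), let $z$ solve \eqref{eq:avg} from $(u_0,\mu_0)$. In case (b), let $z$ start from $u_0$ and be driven by the fast state of \eqref{eq:orig}.

Suppose that $u_k\in K_R$ for $k<n'\le n$. In both cases, \eqref{eq:exp} holds up to time $n'$, so $\n{z_k}\le c\n{u_0}\le R$. Lemma~\ref{lem:close} applies with $\Gamma=L$ and $g=L(c\n{u_0}+e_{n'})$, and gives
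\[
e_{n'}\le B\bigl[6s/\theta+4\theta L(c\n{u_0}+e_{n'})\bigr].
\]
Since $4B\theta L\le\frac12$, we obtain $e_{n'}\le C_1s+\frac q2\n{u_0}$. By \eqref{eq:inside}, $u_{n'}\in K_R$. Induction on $n'$ therefore yields
\[
\n{u_k}\le(c+1)\n{u_0}+C_1s\quad(k\le n),\qquad\n{u_n}\le q\n{u_0}+C_1s.
\]
Now take
\[
C\coloneqq\max\Bigl\{\frac2\theta,\ \frac{c+1}q,\ C_1\Bigl(1+\frac{c+1}{1-q}\Bigr)\Bigr\}.
\]
If $C(\n{u_0}+s)\le R$, induction on $j$ shows that $\n{u_{jn}}\le q^j\n{u_0}+C_1s/(1-q)$ and that \eqref{eq:inside} holds with $u_{jn}$ in place of $u_0$. For $jn\le k<(j+1)n$ we have $q^j\le q^{-1}e^{-\lambda\eps k/2}$, because $\eps n\le T+1$. This proves \eqref{eq:radius}. \qed

\section{Proof of Theorem~\ref{thm:sharp}(ii) and (iii)}\label{app:sharp}

In both constructions, the fast state consists of a clock and three registers $p,h,w$ with compact ranges. A clock is a sequence of symbols from a countable compact metric alphabet. It advances by the left shift, and the dynamics depend continuously on its first symbol. A register keeps its value unless an update is specified.

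We prescribe one periodic clock for each admissible integer $d$, and let $\Sigma$ be the closure of the set of all their shifts in the product topology. This set is shift invariant, compact, metrizable and totally disconnected, so it is homeomorphic to a compact subset of $\R$. Thus Assumption~\ref{as:cont} holds with $\Omega$ in a Euclidean space.

Each inequality in \eqref{eq:sigma}, \eqref{eq:gain} and \eqref{eq:exp} involves finitely many steps. By continuity, it suffices to check these inequalities for shifts of the periodic clocks, with constants independent of $d$. We will use the bound
\begin{equation}\label{eq:mind}
\sigma(d)\min\{N,d\}\le N\sigma(N),
\end{equation}
which follows from the two monotonicity properties of $\sigma$.

\subsection*{Proof of (ii)}

The fast dynamics store the direction of $u$ and amplify any departure from it. After a transient, the averaged system never departs from the stored direction. In the original system, a ripple of size $\sigma(d)$ starts the amplification in every cycle.

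\medskip\noindent\textbf{Construction.}
Since \eqref{eq:sublog} fails, there are $c_0>0$ and infinitely many $d$ with $\Lambda(d)\ge c_0\log_2(1/\sigma(d))$. For these $d$, let $\ell$ be the least power of two with $\ell\ge\log_2(1/\sigma(d))$. As $\sigma(d)\ge\sigma(1)/d$, we can discard finitely many $d$ and assume
\[
\sigma(d)\le1,\qquad2\le\ell\le2\Lambda(d)/c_0,\qquad\log_2\ell<d,\qquad2^\ell\sigma(d)\ge1.
\]
Let $u,p\in\R^2$ with $\n p\le1$, and let $h,w\in[0,1]$. A clock symbol consists of a number $\rho\in\{0,\pm\sigma(d)\}$ and one of five instructions:
\begin{center}
\begin{tabular}{ll}
\textsc{align}: & $p^+=\sat(u)$;\\
\textsc{double}: & $h^+=\min\{1,2h\}$;\\
\textsc{sample}: & $w^+=h$, \ $h^+=|\langle\mathcal Jp,\sat(u)\rangle|$;\\
\textsc{clear}: & $h^+=w^+=0$;\\
\textsc{idle}: & no update.
\end{tabular}
\end{center}
A \emph{round} has $d$ steps. It starts with $\log_2\ell$ instructions \textsc{double}, ends with one \textsc{sample}, and is idle in between. One cycle of the clock consists of \textsc{align}, then $4\ell+4$ rounds, then \textsc{clear}. We set $\rho=\sigma(d)$ in the first round, $\rho=-\sigma(d)$ in the last round, and $\rho=0$ otherwise. Finally,
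\[
\Ga\coloneqq-u+28w\,\mathcal Jpp^\top u,\qquad G\coloneqq-u+28(w+\rho)\mathcal Jpp^\top u.
\]

\noindent\textbf{Type of the system.}
The nonzero values of $\rho$ come in blocks of length $d$ with alternating signs. Its sum over at most $N$ consecutive steps is thus bounded in absolute value by $\sigma(d)\min\{N,d\}$. For constant $u$, the register $p$ changes at most once. By \eqref{eq:mind}, \eqref{eq:sigma} holds with $56R\sigma$.

Consider two input sequences that differ by at most $\delta$ up to time $k$. The two values of $p_k$ differ by at most $\delta$. Depending only on the clock, $w_k$ is either independent of the input or equal to $\min\{1,\ell|\langle\mathcal Jp_j,\sat(u_j)\rangle|\}$ for some $j<k-d$. In the second case, its two values differ by at most $2\ell\delta\le4\Lambda(k+1)\delta/c_0$. Hence $G$ and $\Ga$ have gain $C_R\Lambda$.

\medskip\noindent\textbf{The averaged system.}
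Let $\eps\le\frac12$ and take any initial state. The first \textsc{clear} sets $h=w=0$, and the following \textsc{align} makes $p$ parallel to $z$. From then on, every sample is zero, $w=0$ and $z^+=(1-\eps)z$. From time $1$ through the first \textsc{clear}, the register $p$ is constant.

Since $(\mathcal Jpp^\top)^2=0$, a product of $k$ transition matrices with the same $p$ equals
\[
(1-\eps)^k\Bigl(I+\frac{28\eps}{1-\eps}\Bigl(\sum_jw_j\Bigr)\mathcal Jpp^\top\Bigr).
\]
Treating the step at time $0$ separately, we find $\n{z_k}\le29(1+56\eps k)e^{-\eps k}\n{z_0}$. This gives \eqref{eq:exp} with $\lambda=\frac12$ and an absolute constant $c$.

\medskip\noindent\textbf{The original system.}
Define $\eps$ by $\eps/(1-\eps)=1/(14\ell d)$, so that $\eps\to0$ as $d\to\infty$. Start a cycle with $h=w=0$ and $\n{u_0}\ge2$. The first instruction sets $p=u_0/\n{u_0}$. During the cycle, write $u=a(p+y\mathcal Jp)$ with this $p$. Initially $y=0$, and
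\[
a^+=(1-\eps)a,\qquad y^+=y+\frac{2(w+\rho)}{\ell d}.
\]
The cycle has at most $7\ell d$ steps, and $(1-\eps)^{7\ell d}\ge\exp(-7\ell d\eps/(1-\eps))=e^{-1/2}$. Thus $\n u\ge a\ge e^{-1/2}\n{u_0}>1$ throughout, and a sample returns $|y|/\sqrt{1+y^2}$.

Let $Y_j$ be the value of $\ell y$ after round $j$, and let $w_{[j]}$ be the constant value of $w$ during that round. Then $Y_1=2\sigma(d)$, and $y$ is nondecreasing before the last round. The sample at the end of round $j+1$ is amplified in round $j+2$ and applied in round $j+3$. For $\ell\ge2$ and $y\ge0$ we have $\ell y/\sqrt{1+y^2}\ge\min\{1,\ell y/2\}$. Therefore
\[
w_{[j+3]}\ge\min\{1,Y_j/2\}\qquad(1\le j\le4\ell+1).
\]
For $j\le4\ell$, it follows that $Y_{j+3}\ge Y_j+2w_{[j+3]}\ge\min\{2,2Y_j\}$. Since $2^\ell\sigma(d)\ge1$, we get $Y_{3\ell+1}\ge2$. Hence $w=1$ in rounds $3\ell+4,\dots,4\ell+4$. The first $\ell$ of these rounds raise $y$ by $2$, and $y$ does not decrease afterwards because $\sigma(d)\le1$.

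The cycle thus ends with $h=w=0$ and $\n u\ge\sqrt5\,e^{-1/2}\n{u_0}$. As $\sqrt5\,e^{-1/2}>1$, repeating the argument shows that the solution is unbounded. \qed

\subsection*{Proof of (iii)}

\noindent\textbf{Construction.}
For each $d\ge1$, the clock symbol contains the number $d$, a sign $s$ that is reversed every $d$ steps, and a flag that marks the first step of each such block as a \emph{tick}. We compactify the alphabet by adding $d=\infty$, with $\sigma(\infty)\coloneqq0$. Let $u\in\R$, $p\in[-1,1]$ and $h,w\in[0,\sigma(1)]$. At a tick,
\[
p^+=\sat(u),\qquad h^+=\min\{\sigma(d),\Lambda(d)|\sat(u)-p|\},\qquad w^+=h,
\]
where $h^+\coloneqq0$ for $d=\infty$. This update is continuous at $d=\infty$, since $0\le h^+\le\sigma(d)$. Define
\[
\Ga\coloneqq-u,\qquad G\coloneqq-u+\min\{w,\sigma(d)\}+2s\sigma(d).
\]

\noindent\textbf{Type of the system.}
For constant $u$, the register $w$ vanishes after three ticks, hence for $k\ge3d$. By \eqref{eq:mind}, \eqref{eq:sigma} holds with $5\sigma$. For $k\le d$, the value $w_k$ does not depend on the input. For $k>d$, it is $2\Lambda(d)$-Lipschitz in the input. Hence $G$ has gain $3\Lambda$.

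\medskip\noindent\textbf{A periodic solution.}
Let $d\coloneqq N_\eps+1$, so that $\eps d\Lambda(d)>1$. For small $\eps$ we have $3\sigma(d)\le1$. Put $q\coloneqq(1-\eps)^d$ and suppose for the moment that $h=w=\sigma(d)$ at all times. The slow equation becomes
\[
u^+=(1-\eps)u+\eps(1+2s)\sigma(d).
\]
It has a $2d$-periodic solution with $|u|\le3\sigma(d)$, whose values at the ticks alternate between the two numbers
\[
\sigma(d)\Bigl(1\pm2\,\frac{1-q}{1+q}\Bigr).
\]
Since $1-q\ge1-e^{-\eps d}\ge\frac12\min\{\eps d,1\}$, these values differ by at least
\[
\sigma(d)\min\{\eps d,1\}\ge\sigma(d)/\Lambda(d).
\]
If $p$ holds the value of $u$ at the previous tick, every tick therefore reproduces $h=w=\sigma(d)$. We have obtained a periodic solution of \eqref{eq:orig} with $\sigma(d)\le\max_k|u_k|\le3\sigma(d)$. Finally, $\frac12\sigma(N_\eps)\le\sigma(d)\le\sigma(N_\eps)$. \qed

\section{Proof of Lemma~\ref{lem:dither}}\label{app:dither}

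At the sampling time with index $\kappa$ of agent $i(j)$, we have $s^j=\sin(\omega_j\kappa)$. The first sum, and the second when $i(l)=i(j)$, are linear combinations of geometric sums. Their ratios differ from one by Assumption~\ref{as:freq}, so they are bounded.

If $i(l)\ne i(j)$, then $s^l=\sin(\omega_l\lceil r\kappa+\tau\rceil)$, where $r\coloneqq T_{i(j)}/T_{i(l)}$ and $\tau$ is a constant. It suffices to estimate, for $\omega=\pm\omega_l$, the sums over consecutive $\kappa$ of
\[
e^{\mathrm i(\omega_j\kappa+\omega\lceil r\kappa+\tau\rceil)}
=e^{\mathrm i\omega\tau}e^{\mathrm i(\omega_j+\omega r)\kappa}\varphi(r\kappa+\tau),
\qquad\varphi(t)\coloneqq e^{\mathrm i\omega(\lceil t\rceil-t)}.
\]
The function $\varphi$ is $1$-periodic and Riemann integrable. If it is replaced by $e^{2\pi\mathrm iqt}$ with $q\in\Z$, the sum is geometric with ratio $e^{\mathrm i(\omega_j+(\omega+2\pi q)r)}\ne1$. The sums are therefore uniformly bounded when $\varphi$ is replaced by a fixed trigonometric polynomial $\tilde\varphi$.

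If $r$ is rational, $r\kappa+\tau$ takes finitely many values modulo one, and $\varphi$ agrees with some $\tilde\varphi$ at these values. The sums are then bounded.

If $r$ is irrational, Weyl's equidistribution theorem shows that the averages of $|\varphi-\tilde\varphi|(r\kappa+\tau)$ tend to $\int_0^1|\varphi-\tilde\varphi|$, uniformly in the starting index. This integral can be made arbitrarily small. Hence the sums are $o(N)$ uniformly, and are bounded by $N\sigma_0(N)$ for some convergence function $\sigma_0$. \qed

\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

We write \eqref{eq:alg} in the form \eqref{eq:orig}, with the event counter $k$ as the fast state.

\medskip\noindent\textbf{The average.}
An intersection of arithmetic progressions is empty, a single point, or an arithmetic progression. By inclusion--exclusion, an interval of length $t$ in $[0,\infty)$ contains $\varrho t+O(1)$ of the times $t_k$, for some $\varrho>0$. Agent $i$ therefore samples at $\varrho_iN+O(1)$ of any $N$ consecutive events, where $\varrho_i\coloneqq1/(\varrho T_i)\in(0,1]$. Let $P$ be block diagonal with blocks $\varrho_iI_{m_i}$, and define
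\[
\Ga(x,\xi)\coloneqq\bigl(bPv,\ P(F(x)-\xi)\bigr),\qquad v\coloneqq\proj_X(x-\eta\xi)-x.
\]
This map is globally Lipschitz, vanishes at $u^*$, and depends neither on $a$ nor on the fast state. For $a\le1$ and $x$ in a bounded set,
\[
\tfrac2aJ_i(x+as)s^j=\tfrac2aJ_i(x)s^j+2\sum_l\partial_lJ_i(x)s^ls^j+O(a).
\]
By Lemma~\ref{lem:dither}, there is $C_R\ge1$, independent of $a$, such that on $K_R$ the bound \eqref{eq:sigma} holds, and $G$, $\Ga$ have gain $\Lambda$, with
\begin{equation}\label{eq:nashdata}
\sigma(N)=C_R\Bigl(a+\frac1{aN}+\sigma_0(N)\Bigr),\qquad\Lambda\equiv\frac{C_R}a.
\end{equation}

\noindent\textbf{Stability of the averaged system.}
Put $\tilde x\coloneqq x-x^*$ and $\zeta\coloneqq\xi-F(x)$. Let $q<1$ be the contraction constant of $x\mapsto\proj_X(x-\eta F(x))$. Then
\[
\langle\tilde x,v\rangle\le-(1-q)\n{\tilde x}^2+\eta\n{\tilde x}\n\zeta,\qquad\n v\le2\n{\tilde x}+\eta\n\zeta.
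\]
Along the averaged system, $\tilde x^+=\tilde x+\eps bPv$ and $\n{\zeta^+-(I-\eps P)\zeta}\le\eps bL_F\n v$. For $b\le1$, the function $V\coloneqq\tilde x^\top P^{-1}\tilde x+\zeta^\top P^{-1}\zeta$ thus satisfies
\[
V^+-V\le-2\eps\Bigl[b(1-q)\n{\tilde x}^2-c'b\n{\tilde x}\n\zeta+(1-c'b)\n\zeta^2\Bigr]+O(\eps^2)V,
\]
with $c'$ independent of $b$. The quadratic form in brackets is positive definite for small $b$. Since $V$ is bounded above and below by positive multiples of $\n{u-u^*}^2$, the estimate \eqref{eq:exp} holds globally for all small $\eps$, with $c$ and $\lambda$ independent of $a$ and $\eps$.

\medskip\noindent\textbf{The radius.}
Let $C_*$ be the constant of Theorem~\ref{thm:radius}, and take $R\coloneqq C_*(\Delta+1)$. By \eqref{eq:nashdata}, $N_\eps=\lfloor a/(C_R\eps)\rfloor$. If $\delta\le1$, then $a\le1$, $\eps\le\delta$ and $a/\eps\ge1/\delta$. For small $\delta$, it follows that $N_\eps\ge C_*$ and
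\[
\sigma_0(N_\eps)\le\frac{\lceil a/\eps\rceil}{N_\eps}\,\sigma_0(\lceil a/\eps\rceil)\le4C_R\,\sigma_0(\lceil a/\eps\rceil).
\]
Hence $\sigma(N_\eps)=O(\delta)$, and in particular $\sigma(N_\eps)\le1$ for small $\delta$. Theorem~\ref{thm:radius}(b) now gives the claim. \qed

\end{document}
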